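# Turning 0-1 Prediction Rewards into Information Gain with Random Hints

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that gather information are often trained on a 0-1 prediction reward, although the quantity of interest is the entropy of their belief. When the unknown variable has $n$ values, an observation can carry almost $\log n$ nats and add nothing to this reward. This paper shows that the mismatch can be removed while keeping the reward. During training, when the true value is available, the predictor receives a random hint about it that is hidden from the sensing policy. The hint mechanism depends only on $n$ and a tolerance $\epsilon\in(0,1]$. At every belief, the smallest probability of a wrong guess, multiplied by a constant $L\le 1+\log(1+n/\epsilon)$, is then within $\epsilon$ of the entropy. This multiplier is optimal up to an additive constant among all rewards with values in $[0,1]$. Hints of $O(\log(n/\epsilon)\log(5/\epsilon))$ bits suffice for error $3\epsilon$. Consequently, in any finite POMDP, an agent with near-optimal hinted accuracy nearly minimizes its belief entropy, and its posterior can be approximately recovered from its guesses. We also show that this property singles out Shannon entropy. Among symmetric uncertainty measures that are either additive or sums of a continuous function of the probabilities, only multiples of Shannon entropy can be obtained in this way for every $n$.

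## 1 Introduction

An agent that chooses what to observe needs a measure of how much it has learned. Work on active perception usually measures the entropy of the agent's belief about an unknown variable $y$ [2, 23, 25]. Work on visual attention and question answering usually asks the agent to guess $y$ and pays 1 for a correct guess [17, 19]. The second approach needs only labelled examples and a predictor that outputs a label, so it combines easily with model-free reinforcement learning.

Satsangi et al. [22] proposed that the two approaches solve approximately the same problem. They showed that a shifted 0-1 reward is a lower bound on the negative entropy, with a gap of at most $\log(e+n-1)-1$ when $y$ has $n$ values. On this basis they built deep anticipatory networks (DANs), which learn to sense from prediction rewards. However, the entropy itself only ranges over $[0,\log n]$. Their remedy for the gap is to add prediction actions, each supplying another tangent to the entropy. As we show in Section 3.2, any constant error requires exponentially many of them.

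In this paper we keep the $n$ predictions and the 0-1 reward, and change what the predictor sees. Just before guessing, it receives a random *hint* drawn from a fixed distribution that depends on the true label. The hint costs no extra supervision, because the label is already needed to compute the reward. The sensing policy never sees the hint, so it can be deployed without one.

For a suitable hint, the optimal probability of a wrong guess is proportional to the entropy, up to any prescribed error and simultaneously for all beliefs (Theorem 3.2). No reward in $[0,1]$ has an essentially better constant of proportionality, even if the agent may report its whole belief. For any fixed error, the hint can be shortened to $O(\log n)$ bits, which is the optimal order.

Satsangi et al. also asked their framework to cover arbitrary convex functions of the belief. We find that hinted accuracy is much more selective. Consider symmetric uncertainty measures that are additive, as the Rényi entropies are, or sums of a continuous function, as the Gini index and the Tsallis entropies are. Only multiples of Shannon entropy among them can be obtained from hinted accuracy for every number of labels (Theorem 4.2).

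Finally, we apply the result to DANs with arbitrary, possibly suboptimal, predictors (Theorem 5.1). An agent can maximize information gain without ever outputting a belief. If its hinted accuracy is nearly optimal, however, its guesses determine one that is close to the posterior.

## 2 Problem Setting

The environment is a partially observable Markov decision process (POMDP) with finite state, action and observation sets. Actions may affect the state. At step $t$ the agent has an action-observation history $h^t$. The target $y^t\in Y=\{1,\dots,n\}$, with $n\ge2$, is a function of the hidden state and is available during training. The belief $\mathbf b^t$ is the conditional distribution of $y^t$ given $h^t$.

Fix weights $\lambda_t\ge0$ that sum to one. These cover the finite-horizon, discounted and terminal objectives. The goal is a policy $\pi$ that minimizes
$$\mathcal H(\pi)=\sum_t\lambda_t\,\mathbb E_\pi H(\mathbf b^t),\qquad H(\mathbf b)=-\sum_i b_i\log b_i .$$
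When actions affect only the observations, this is the same as maximizing the information gain $\sum_t\lambda_t I(y^t;h^t)$.

A *hint* is a channel $W$ that produces a random variable $\xi$ from $y$, independently of everything else given $y$. The predictor sees $\xi$, guesses a label, and earns 1 if it is right and 0 otherwise. The smallest error probability at belief $\mathbf b$ is
$$\mathrm{err}_W(\mathbf b)=\min_{\phi}\sum_{y}b_y\Pr(\phi(\xi)\ne y\mid y).$$
An empty hint gives $1-\max_i b_i$, the case studied in [22].

## 3 An Equivalence between Information Gain and Prediction Rewards

Our hint attaches a random number to every label. Wrong labels receive standard exponential numbers. The true label receives a number that is roughly uniform on a logarithmic scale, and so tends to be small. Overcoming a prior probability $q_y$ requires a number below about $q_y$, so the chance of failing is roughly proportional to $\log(1/q_y)$.

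**Informal Theorem Statement:** With this hint, the best achievable 0-1 error, multiplied by about $\log(n/\epsilon)$, equals the entropy of the belief up to $\epsilon$.

### 3.1 Main Theoretical Result

*Table 1: Summary of notation*

| Symbol | Meaning |
|---|---|
| $\mathbf b,\mathbf q$ | probability vectors on $Y$ |
| $W$, $\xi$ | a hint and its random value |
| $w_i(\xi)$ | the unnormalized likelihood of $\xi$ under label $i$ |
| $L$ | the multiplier that converts error probability to nats |
| $\mathrm{err}_W(\mathbf b)$ | the smallest probability of a wrong guess |
| $\log$ | natural logarithm |

We use two classical facts.

**Property 1** (Frullani). For $a,c>0$, we have $\int_0^\infty(e^{-as}-e^{-cs})\,ds/s=\log(c/a)$.

**Property 2** (Bonferroni). For finitely many events, let $S_j$ be the sum of the probabilities of their $j$-fold intersections. For $k\ge2$, the probability of their union lies between $\sum_{j<k}(-1)^{j-1}S_j$ and $\sum_{j\le k}(-1)^{j-1}S_j$.

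Integration by parts and Property 1 give
$$\int_0^\infty\Big[\sum_i(1-e^{-sb_i})-(1-e^{-s})\Big]\frac{ds}{s^2}
=\int_0^\infty\sum_i b_i\,(e^{-sb_i}-e^{-s})\frac{ds}{s}=H(\mathbf b).\tag{1}$$
The boundary terms vanish because the bracket is bounded and is $O(s^2)$ near zero. The first lemma writes the error probability in a matching form.

**Lemma 3.1.** *Let $\mu$ be a finite measure and let $w_1,\dots,w_n\ge0$ all have integral $L\in(0,\infty)$. Then $W(d\xi\mid y)=w_y(\xi)\mu(d\xi)/L$ is a hint, and*
$$L\,\mathrm{err}_W(\mathbf b)=\int\Big(\sum_i b_iw_i-\max_i b_iw_i\Big)d\mu
=\int_0^\infty\Big[\sum_i\mu\big(b_iw_i>\tfrac1s\big)-\mu\big(\max_i b_iw_i>\tfrac1s\big)\Big]\frac{ds}{s^2}.\tag{2}$$
*Every hint has this form with $L=1$.*

*Proof.* The error probability of a rule $\phi$, multiplied by $L$, is $\int\sum_{i\ne\phi(\xi)}b_iw_i\,d\mu$. It is minimized by guessing a label that maximizes $b_iw_i$. The second equality follows from $\int X\,d\mu=\int_0^\infty\mu(X>t)\,dt$ with $t=1/s$. For the last claim, take $\mu=\sum_iW(\cdot\mid i)$. ∎

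Fix $0<\epsilon\le1$ and put $\delta=\epsilon/n$. Our hint is a vector $\xi=(\xi_1,\dots,\xi_n)$ whose coordinates are independent given $y$. For $i\ne y$, the coordinate $\xi_i$ has density $e^{-x}$ on $(0,\infty)$. The coordinate $\xi_y$ has density
$$\frac{e^{-x}}{L\max(x,\delta)},\qquad\text{where }L=\int_0^\infty\frac{e^{-x}}{\max(x,\delta)}\,dx .\tag{3}$$
This is the hint of Lemma 3.1 with $\mu$ the law of $n$ independent standard exponentials and $w_i=1/\max(\xi_i,\delta)$. For a probability vector $\mathbf q$, let $\phi_{\mathbf q}(\xi)$ be any label that maximizes $q_iw_i$.

**Theorem 3.2.** *The hint (3) has $L\le1+\log(1+n/\epsilon)$ and satisfies the following.*

*(a) For every $\mathbf q$ and every label $y$,*
$$L\Pr(\phi_{\mathbf q}(\xi)\neq y\mid y)\le\log(1/q_y).$$

*(b) For every $\mathbf b$,*
$$H(\mathbf b)-\epsilon\;\le\;L\,\mathrm{err}_W(\mathbf b)\;\le\;H(\mathbf b).$$

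*Proof.* The interval $(0,\delta)$ contributes at most 1 to $L$. Since $e^{-x}\le1/(1+x)$, the rest contributes at most $\int_\delta^\infty\frac{dx}{x(1+x)}=\log(1+1/\delta)$.

(a) We may assume $q_y>0$. Put $\theta=(1-q_y)/q_y$. Condition on $\xi_y=x$ and write $x'=\max(x,\delta)$. A wrong guess requires some $j\ne y$ with $q_jw_j\ge q_y/x'$, and therefore with $\xi_j\le q_jx'/q_y$. The probability that such a $j$ exists is at most $1-e^{-\theta x'}$. The function $x\mapsto(1-e^{-\theta x})/x$ is nonincreasing, so
$$L\Pr(\phi_{\mathbf q}(\xi)\ne y\mid y)\le\int_0^\infty e^{-x}\,\frac{1-e^{-\theta x'}}{x'}\,dx\le\int_0^\infty e^{-x}\,\frac{1-e^{-\theta x}}{x}\,dx=\log(1+\theta).\tag{4}$$
The last step is Property 1, and $1+\theta=1/q_y$.

(b) For the upper bound, take $\mathbf q=\mathbf b$ in (a) and average over $y$.

For the lower bound, let $A(s)=\{i:sb_i>\delta\}$ and $\beta(s)=\sum_{i\in A(s)}b_i$. The event $b_iw_i>1/s$ occurs exactly when $i\in A(s)$ and $\xi_i<sb_i$. These events are independent under $\mu$, so (2) becomes
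$$L\,\mathrm{err}_W(\mathbf b)=\int_0^\infty\Big[\sum_{i\in A(s)}(1-e^{-sb_i})-(1-e^{-s\beta(s)})\Big]\frac{ds}{s^2}.$$
Subtracting this bracket from the bracket in (1) leaves
$$\sum_{i\notin A(s)}(1-e^{-sb_i})-e^{-s}\big(e^{s(1-\beta(s))}-1\big)\le s(1-\beta(s))(1-e^{-s})\le s^2(1-\beta(s)).$$
Here we used $1-e^{-u}\le u\le e^u-1$. Therefore
$$H(\mathbf b)-L\,\mathrm{err}_W(\mathbf b)\le\int_0^\infty(1-\beta(s))\,ds=\sum_{i:\,b_i>0}b_i\cdot\frac{\delta}{b_i}\le n\delta=\epsilon .\qquad∎$$

**Corollary 3.3** (Information gain). *Let $y\in Y$, $h$ and $z$ have any joint distribution. Let $\Delta$ be the increase in optimal hinted accuracy when the predictor sees $z$ in addition to $h$. Then $|I(y;z\mid h)-L\Delta|\le\epsilon$.*

*Proof.* Average Theorem 3.2(b) over the beliefs given $h$, and over the beliefs given $(h,z)$. Both remainders lie in $[0,\epsilon]$, so their difference has absolute value at most $\epsilon$. ∎

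### 3.2 Consequences of the Theory

**Reducing the error to zero.** Suppose the predictor answers a sequence of questions, each using only its own hint. Then entropy is exactly an expected number of mistakes.

**Proposition 3.4.** *For every $n$ there are hints $W_1,W_2,\dots$ such that $\sum_k\mathrm{err}_{W_k}(\mathbf b)=H(\mathbf b)$ for all $\mathbf b$.*

*Proof.* With $\mu$ as above, let
$$m(\tau)=\int\frac{\mathbf 1\{\min_i\xi_i>\tau\}}{\xi_y}\,d\mu=e^{-(n-1)\tau}\int_\tau^\infty\frac{e^{-x}}{x}\,dx .$$
This function does not depend on $y$. It is continuous and decreases from $\infty$ to $0$. Choose $\tau_k$ with $m(\tau_k)=k$, and put $\tau_0=\infty$. The weights $w_i=\mathbf 1\{\tau_k<\min_j\xi_j\le\tau_{k-1}\}/\xi_i$ have integral 1, so they define a hint $W_k$. Summing the first equality in (2) over $k$ gives
$$\sum_k\mathrm{err}_{W_k}(\mathbf b)=\int\Big(\sum_i\frac{b_i}{\xi_i}-\max_i\frac{b_i}{\xi_i}\Big)d\mu .$$
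Writing the right side as an integral over thresholds $1/s$ gives (1). ∎

**Shortening the hint.** The hint (3) has one coordinate per label. This is too long when $y$ is, for example, the joint position of many people. A hash function can replace the vector.

**Theorem 3.5.** *For $0<\epsilon\le1$ there is an explicit hint $W'$ of $O(\log(n/\epsilon)\log(5/\epsilon))$ bits, and a constant $L'\le L$, such that for all $\mathbf b$*
$$H(\mathbf b)-3\epsilon\le L'\,\mathrm{err}_{W'}(\mathbf b)\le H(\mathbf b)+\epsilon .$$

*Proof.* Let $k=\lceil8\log(5/\epsilon)\rceil$, and let $p$ be a prime between $\lceil n/\epsilon^2\rceil$ and $2\lceil n/\epsilon^2\rceil$. Identify the labels with distinct elements of $\mathbb F_p=\{0,\dots,p-1\}$. Define
$$\omega(u)=\frac1{\max(\delta,-\log(1-u))},\qquad\omega(1)=0 .$$
This function is nonincreasing on $[0,1]$, with $\omega(0)=1/\delta$.

Apply Lemma 3.1 with $\mu$ uniform on the polynomials $g$ of degree less than $k$ over $\mathbb F_p$, and with $w_i=\omega((g(i)+1)/p)$. Let $L'$ be the common mean of these weights. The hint is the list of $k$ coefficients of $g$. To sample it, draw $g(y)=j$ with probability proportional to $\omega((j+1)/p)$, and draw the nonconstant coefficients uniformly.

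We first remove the rounding. Let $\tilde w_i=\omega((g(i)+V_i)/p)$, where the $V_i$ are independent and uniform on $(0,1)$. The $\tilde w_i$ are $k$-wise independent and have the same marginal law as the weights of Theorem 3.2. Moreover $\tilde w_i\ge w_i$, so $L'\le L$. A telescoping sum gives $\mathbb E(\tilde w_i-w_i)\le1/(\delta p)\le\epsilon$. The function $\sum_ix_i-\max_ix_i$ is nondecreasing and 1-Lipschitz in the $\ell_1$ norm. Hence replacing $w$ by $\tilde w$ increases (2) by an amount in $[0,\epsilon]$.

We next compare $\tilde w$ with fully independent weights. Only the probability of the union $\{\max_ib_i\tilde w_i>1/s\}$ in (2) can differ. The probabilities of the individual events sum to at most $s$. Thus $S_1,\dots,S_k$ agree in the two models and $S_k\le s^k/k!$. By Property 2, the two union probabilities differ by at most $s^k/k!$.

Put $s_0=k/e^2\ge1$, so that $s_0^k/k!\le e^{-k}$. At $s_0$, the union probability under independence is
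$$1-e^{-s_0\beta(s_0)}\ge1-e^{n\delta-s_0}\ge1-e^{1-s_0}.$$
Both union probabilities are nondecreasing in $s$. For $s\ge s_0$ they therefore differ by at most $e^{1-s_0}+e^{-k}$. The total difference in (2) is at most
$$\int_0^{s_0}\frac{s^{k-2}}{k!}\,ds+\frac{e^{1-s_0}+e^{-k}}{s_0}\le2e^{-k}+e^{1-s_0}\le5e^{-k/8}\le\epsilon .$$
Combining the two comparisons with Theorem 3.2(b) proves the claim. ∎

**Comparison with other rewards.** The optimal expected loss in any prediction problem has the form $F(\mathbf b)=\inf_d\langle\mathbf b,\boldsymbol\ell_d\rangle$. The index $d$ may be a label, an abstention, a full belief, or a rule for responding to a hint.

**Proposition 3.6.** *Let $F$ have this form, let $C>0$, and let $\alpha$ be an affine function of $\mathbf b$.*

*(a) Suppose all $\boldsymbol\ell_d$ lie in $[0,1]^n$ and $H-\epsilon\le CF+\alpha\le H$, where $0<\epsilon\le1$. Then $C\ge\log((n-1)/\epsilon)-1$.*

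*(b) Suppose $d$ takes $K\ge2$ values. Then some prior and observation have information gain at least $\log(n/\lceil\log K\rceil)-1$, while the observation leaves the optimal expected loss unchanged. In particular, $|CF+\alpha-H|\le\epsilon$ implies $\lceil\log K\rceil\ge ne^{-1-2\epsilon}$.*

*Proof.* (a) At each vertex $\mathbf v_i$ of the simplex, $CF(\mathbf v_i)+\alpha(\mathbf v_i)\le0$, and hence $\alpha(\mathbf v_i)\le0$. Let $\mathbf b$ put mass $1-\epsilon$ on label 1 and spread the rest uniformly over the other labels. Then $F(\mathbf b)\le(1-\epsilon)F(\mathbf v_1)+\epsilon$ and $\alpha(\mathbf b)\le(1-\epsilon)\alpha(\mathbf v_1)$. It follows that
$$C\epsilon\ge CF(\mathbf b)+\alpha(\mathbf b)\ge H(\mathbf b)-\epsilon\ge\epsilon\log\frac{n-1}{\epsilon}-\epsilon .$$

(b) Let $m=\lceil\log K\rceil$. Assign to each tuple in $Y^m$ a prediction that is optimal for its empirical distribution. Some prediction $d$ is assigned to at least $n^m/K$ tuples. Let the observation $z$ be uniform on these tuples, and let $y$ be a uniformly chosen coordinate of $z$.

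The prediction $d$ is optimal after every observation, so observing $z$ does not reduce the loss. By concavity and subadditivity of entropy, $H(y)\ge H(z)/m\ge\log n-1$. Also $H(y\mid z)\le\log m$. This proves the bound on the information gain. If $|CF+\alpha-H|\le\epsilon$, that gain is at most $2\epsilon$, which gives the last claim. ∎

By (a), the multiplier in Theorem 3.2 is optimal up to an additive constant, and no single reward in $[0,1]$ has zero error. By (b), constant error without hints requires $e^{\Omega(n)}$ predictions. Taking $K=n$ shows that the plain 0-1 reward can overlook $(1-o(1))\log n$ nats.

A hint with $J$ possible values permits $K=n^J$ guessing rules. For fixed $\epsilon$, part (b) therefore forces at least $(1-o(1))\log_2n$ bits of hint. Theorem 3.5 matches this up to a constant factor.

### 3.3 Connection to Existing Literature

The closest antecedent of Theorem 3.2 is Brümmer's representation of the multiclass logarithmic score as an integral of cost-weighted classification errors [5]. It extends the binary representation of Schervish [24]. In our notation it is the case $\delta=0$ of (4), with $1/\xi_y$ read as the cost of a mistake. That identity is not new here. Its costs are unbounded and have infinite mean, so it does not describe a 0-1 reward.

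Trading costs for a change of distribution is also a known idea [28]. Because our truncated costs have the same mean for every label, this change can be made entirely within a side channel. The environment and the reward stay as they were. To our knowledge, the resulting uniform equivalence with unweighted accuracy, its optimal multiplier and its short-hint form are new.

The estimate for $k$-wise independent variables follows Even et al. [9]. Proposition 3.6(b) is a covering argument, related to the divergence covering bounds of Tang [26].

## 4 A Characterization of Shannon Entropy by Prediction Rewards

We now ask which other measures of uncertainty hinted accuracy can express. An *uncertainty measure* $U$ assigns a real number to every finite probability vector. We require that it ignore the order of the entries and any zero entries, and that $U(1)=0$.

Call $U$ *implementable* if, for every $n$, there are hints $W_k$ on $n$ labels and constants $L_k>0$ such that
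$$L_k\,\mathrm{err}_{W_k}(\mathbf b)\to U(\mathbf b)\quad\text{for every }\mathbf b .$$
The hints need not be symmetric, and the constants may grow at any rate. Allowing affine offsets would change nothing, since both sides vanish at the vertices.

Let $u_n$ be the value of $U$ at the uniform distribution on $n$ labels. An implementable $U$ is nonnegative and concave, because each $\mathrm{err}_W$ is. By symmetry, $U(\mathbf b)\le u_n$ for every $\mathbf b$ on $n$ labels. In particular, $u_n$ is nondecreasing.

For a nonempty finite list $x$ of positive numbers, write $|x|$ for its sum, and write $x\cup x'$ for concatenation. Define
$$G(x)=|x|\,U(x/|x|),\qquad \Gamma(x,x')=G(x\cup x')-G(x)-G(x').$$
For hinted accuracy, $\Gamma$ measures the additional mistakes caused by confusing two groups of labels. The key step is that it behaves as an inner product.

**Lemma 4.1.** *If $U$ is implementable, then $\Gamma\ge0$. If also $u_n/n\to0$, then $\Gamma$ is a positive semidefinite kernel on lists.*

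*Proof.* Place lists $x^1,\dots,x^r$ on disjoint sets of labels $B_1,\dots,B_r$, and let $x_i$ be the number placed on label $i$. Take any hint $W$ on these labels, in the form of Lemma 3.1 with $L=1$. Define $G_W$ and $\Gamma_W$ using $\mathrm{err}_W$ in place of $U$, keeping each list on its own labels. Put $M_a=\max_{i\in B_a}x_iw_i$. By (2), for $a\ne a'$,
$$\Gamma_W(x^a,x^{a'})=\int\min(M_a,M_{a'})\,d\mu .\tag{5}$$
Passing to the limit gives $\Gamma\ge0$.

Let $c_1,\dots,c_r\in[-1,1]$. For $t>0$, put $V_a=\mathbf 1\{M_a>t\}$ and $N=\sum_aV_a$. The expression
$$\sum_{a\ne a'}c_ac_{a'}V_aV_{a'}=\Big(\sum_ac_aV_a\Big)^2-\sum_ac_a^2V_a$$
is zero if $N\le1$, and is at least $-N$ otherwise. It is therefore at least $-2(N-1)_+$. Furthermore,
$$\int_0^\infty(N-1)_+\,dt=\sum_aM_a-\max_aM_a\le\sum_ix_iw_i-\max_ix_iw_i .$$
Integrate over $t$ and $\mu$, take $W=W_k$, multiply by $L_k$, and let $k\to\infty$. This yields
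$$\sum_{a\ne a'}c_ac_{a'}\Gamma(x^a,x^{a'})\ge-2G(x^1\cup\dots\cup x^r).\tag{6}$$

It remains to supply the diagonal terms. Suppose the lists have total length $n$ and total sum $S$. Apply (6) to $m$ copies of each list, giving every copy of $x^a$ the coefficient $c_a$. We obtain
$$m^2\sum_{a,a'}c_ac_{a'}\Gamma(x^a,x^{a'})-m\sum_ac_a^2\,\Gamma(x^a,x^a)\ge-2mS\,u_{mn}.$$
Divide by $m^2$ and let $m\to\infty$. Since $u_{mn}/m\to0$, the quadratic form is nonnegative. Scaling extends this to all real coefficients. ∎

**Theorem 4.2.** *Let $U$ be an uncertainty measure that satisfies at least one of the following conditions.*

*(i) $U$ is additive: $U(\mathbf b\otimes\mathbf b')=U(\mathbf b)+U(\mathbf b')$ for all $\mathbf b,\mathbf b'$.*

*(ii) $U(\mathbf b)=\sum_if(b_i)$ for one continuous function $f$ on $[0,1]$ with $f(0)=0$.*

*Then $U$ is implementable if and only if $U=\kappa H$ for some $\kappa\ge0$.*

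*Proof.* Theorem 3.2 implements $\kappa H$ for $\kappa>0$. A hint that reveals $y$ implements zero. For the converse, suppose that $U$ is implementable.

*Case (i).* The sequence $u_n$ is nondecreasing and satisfies $u_{mn}=u_m+u_n$. Comparing powers of $n$ with powers of 2 gives $u_n=\kappa\log n$ for some $\kappa\ge0$. Thus Lemma 4.1 applies.

After normalization, $x\cup x$ is the product of $x/|x|$ with a fair coin. Additivity gives $\Gamma(x,x)=2\kappa|x|\log2$. By the Cauchy–Schwarz inequality,
$$0\le\Gamma(x,x')\le2\kappa\sqrt{|x||x'|}\,\log 2\le\kappa(|x|+|x'|)\log2 .$$
Take $J$ lists with total sum 1 and merge them in pairs over $\lceil\log_2J\rceil$ rounds. Each round increases the sum of their $G$-values by between $0$ and $\kappa\log2$. Hence
$$0\le G(x^1\cup\dots\cup x^J)-\sum_jG(x^j)\le\kappa\lceil\log_2J\rceil\log2 .\tag{7}$$

Fix $\mathbf b$ with $n$ positive entries. Split the entries of $\mathbf b^{\otimes m}$ into type classes, each consisting of the sequences with given label counts. There are $J\le(m+1)^n$ classes, and the distribution within each is uniform. Let $T$ be the class of a random sequence, and $|T|$ its cardinality. The left-hand $G$-value in (7) is $mU(\mathbf b)$, while
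$$\sum_jG(x^j)=\kappa\,\mathbb E\log|T|=\kappa\big(mH(\mathbf b)-H(T)\big).$$
Since $H(T)\le\log J$, inequality (7) gives $mU(\mathbf b)=\kappa mH(\mathbf b)+O(\log m)$. Dividing by $m$ proves $U(\mathbf b)=\kappa H(\mathbf b)$.

*Case (ii).* Here $u_n/n=f(1/n)\to0$, so Lemma 4.1 applies again. Let $x$ and $x'$ have the same sum $S$. Then
$$\Gamma(x,x)-2\Gamma(x,x')+\Gamma(x',x')=G(x\cup x)-2G(x\cup x')+G(x'\cup x').$$
All three concatenations have sum $2S$. Each $G$-value on the right is therefore a sum of terms $2Sf(x_i/2S)$ or $2Sf(x'_i/2S)$, and these terms cancel.

Thus $x$ and $x'$ are at distance zero under the kernel $\Gamma$. By Cauchy–Schwarz, $\Gamma(x,z)=\Gamma(x',z)$ for every list $z$. Take $x'$ to be the one-element list $(S)$, for which $G=0$. We get
$$G(x\cup z)=G\big((S)\cup z\big)+G(x).$$
Use this identity to merge each row $b_i\mathbf b'$ of $\mathbf b\otimes\mathbf b'$ in turn. The result is
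$$U(\mathbf b\otimes\mathbf b')=U(\mathbf b)+\sum_ib_iU(\mathbf b').$$
So $U$ is additive, and case (i) applies. ∎

**Corollary 4.3.** *No Rényi or Tsallis entropy of order $a>0$, $a\neq1$, is implementable. In particular, the Gini index $1-\sum_ib_i^2$, which is the Bayes risk of the Brier score, is not implementable.*

*Proof.* Rényi entropies satisfy (i) and Tsallis entropies satisfy (ii). For $a\ne1$, none is a multiple of $H$. ∎

The Gini index already fails with three labels. By (5), adding a label to a group cannot decrease $\Gamma$. Yet the Gini index has $\Gamma((1),(\frac12))=\frac23$ and $\Gamma((1,\frac12),(\frac12))=\frac7{12}$.

Some condition such as (i) or (ii) is necessary. For $a>1$, Lemma 3.1 with standard exponentials and $w_i=\xi_i^{-1/a}$ gives $\mathrm{err}_W(\mathbf b)=1-\|\mathbf b\|_a$, because $\max_ib_iw_i$ has the law of $\|\mathbf b\|_a\,w_1$.

## 5 Deep Anticipatory Networks with Hints

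A DAN [22] has a $\mathsf Q$ network that chooses actions and an $\mathsf M$ network that guesses the target. We make one change to its training. At each step, draw a fresh hint $\xi^t$ from (3) using the label $y^t$, and pay the reward
$$r^t=\mathbf 1\{\mathsf M(h^t,\xi^t)=y^t\}.$$
The history contains neither hints nor rewards. In a recurrent network, the hint must therefore enter after the recurrent layer. If $\mathsf M$ computes logits, it can use the hint by adding $-\log\max(\xi_i,\delta)$ to logit $i$ before taking the maximum. The theorem below needs no such structure: $\mathsf M$ may be any procedure that returns a label.

For a predictor $\mathsf M$ and a belief model $q$, which maps histories to probability vectors, define
$$\mathrm{Err}(\pi,\mathsf M)=\sum_t\lambda_t\,\mathbb E_\pi[1-r^t],\qquad\mathrm{CE}(\pi,q)=\sum_t\lambda_t\,\mathbb E_\pi\big[-\log q(h^t)_{y^t}\big].$$
A belief model gives a predictor $\mathsf M^q(h,\xi)=\phi_{q(h)}(\xi)$. Conversely, a predictor gives a belief model
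$$q^{\mathsf M}(h)_y\propto e^{-\ell_y(h)},\qquad \ell_y(h)=L\Pr(\mathsf M(h,\xi)\ne y\mid y),$$
where the probability is over a hint generated for label $y$ and any randomness in $\mathsf M$.

**Theorem 5.1.** *In every POMDP of Section 2, the following hold for every policy $\pi$, predictor $\mathsf M$ and belief model $q$.*

*(a) $L\,\mathrm{Err}(\pi,\mathsf M^q)\le\mathrm{CE}(\pi,q)$.*

*(b) $\mathrm{CE}(\pi,q^{\mathsf M})\le L\,\mathrm{Err}(\pi,\mathsf M)+\epsilon$.*

*(c) If $\mathrm{Err}(\pi,\mathsf M)$ is within $\eta$ of its infimum over all policies and predictors, then*
$$\Big[\mathcal H(\pi)-\inf_{\pi'}\mathcal H(\pi')\Big]+\sum_t\lambda_t\,\mathbb E_\pi\,\mathrm{KL}\big(\mathbf b^t\,\|\,q^{\mathsf M}(h^t)\big)\le L\eta+\epsilon .$$

*Proof.* Part (a) is the average of Theorem 3.2(a).

For (b), fix $h$ and write $\boldsymbol\ell=\boldsymbol\ell(h)$. The function $\mathsf M(h,\cdot)$ is one possible guessing rule. By Theorem 3.2(b), every $\mathbf b$ satisfies
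$$\langle\mathbf b,\boldsymbol\ell\rangle\ge L\,\mathrm{err}_W(\mathbf b)\ge H(\mathbf b)-\epsilon .$$
Take $\mathbf b=q^{\mathsf M}(h)$ and let $Z=\sum_ye^{-\ell_y}$. Then $H(\mathbf b)=\langle\mathbf b,\boldsymbol\ell\rangle+\log Z$, so $\log Z\le\epsilon$. Hence $-\log q^{\mathsf M}(h)_y\le\ell_y+\epsilon$ for every $y$. Averaging over histories and labels gives (b).

For (c), apply (a) to the true posterior. This gives $L\inf\mathrm{Err}\le\inf\mathcal H$. By (b), $\mathrm{CE}(\pi,q^{\mathsf M})\le\inf\mathcal H+L\eta+\epsilon$. Finally, $\mathrm{CE}(\pi,q^{\mathsf M})$ equals $\mathcal H(\pi)$ plus the displayed KL term. ∎

Parts (a) and (b) also apply to networks that cannot represent the posterior. Suppose training finds $(\pi,\mathsf M)$ whose error is at most that of $(\pi',\mathsf M^q)$ plus $\eta$. Then $\mathrm{CE}(\pi,q^{\mathsf M})\le\mathrm{CE}(\pi',q)+L\eta+\epsilon$. Parts (b) and (c) hold for the short hint as well, with $L'$ in place of $L$ and with $\epsilon$ replaced by $3\epsilon$ and $4\epsilon$, respectively.

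Part (c) explains how far belief inference can be avoided. The agent only has to output labels. However, by Hoeffding's inequality, $O(L^2\epsilon^{-2}\log(n/\zeta))$ calls to $\mathsf M$ per label estimate every $\ell_y(h)$ within $\epsilon$, with probability at least $1-\zeta$. A nearly optimal predictor can therefore be turned into an approximate belief model using its guesses alone.

## 6 Related Work

Tangent approximations to belief-dependent rewards were introduced for $\rho$POMDPs [2] and related to prediction actions in [23, 25]. Satsangi et al. [22] computed the tangents with Fenchel conjugates, and Lauri and Oliehoek [16] extended the approach to teams. These methods gain precision by enlarging the set of predictions. We gain it by giving the predictor side information.

The relation between entropy and error probability without side information is described by Fano's inequality and its sharp companions [11, 21]. These leave a range of possible entropies for a given error. Duchi et al. [7] characterize when two multiclass losses rank all quantizers in the same way, and the ordinary 0-1 and logarithmic losses do not. Corollary 3.3 shows that a fixed side channel makes their values agree up to scale and an arbitrarily small error.

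Guo et al. [12] express entropy as an integral of squared estimation error over Gaussian side channels. Variational and contrastive objectives [3, 27] use logarithmic scores. These approaches require real-valued estimates or scores from the predictor. The probing reduction [15] recovers binary probabilities from a family of weighted classifiers, and is a precursor of Theorem 5.1(b). Random perturbations [13] and hashing [8] have been used to estimate partition functions from the optimal values of maximization problems. Our reward uses only whether a guess was correct.

Functions of the form $\int\max_ix_iw_i\,d\mu$ appear in extreme value theory, where they are characterized by alternating difference inequalities [18, 20]. Lemma 4.1 follows the pattern of positive-definiteness arguments for exchangeable variables and semigroups [4]. Classical characterizations of entropy assume a grouping rule [10], additivity together with sum form [6], or additivity together with subadditivity [1]. In Theorem 4.2, implementability by accuracy makes either additivity or continuous sum form sufficient. We know of no earlier characterization of this kind. The POMDP model itself is standard [14].

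## 7 Conclusions & Future Work

For a finite target whose labels are available during training, a fixed random hint makes the 0-1 prediction reward equivalent to negative entropy, up to scale and any prescribed error. The scale is optimal up to an additive constant, and the guarantee transfers to policies in every finite POMDP. Among the additive and continuous sum-form measures considered here, Shannon entropy is the only one, up to scale, that admits such an equivalence for all label sets.

These results concern the objective. They do not show that Q-learning reaches its optimum or that decoding a short hint is computationally easy, and we report no experiments. A natural next question is whether hints for structured targets can preserve efficient maximization, for instance in graphical models. Another is how closely hinted accuracy can approximate the measures excluded by Theorem 4.2.
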